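\documentclass[10pt,twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fb}{\bar{\mathcal{F}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\HVA}{H_{\mathrm{VA}}}
\newcommand{\vv}{\mathrm{v}}
\newcommand{\sbar}{\bar{\sigma}^2}

\begin{document}

\title{A Short Proof of the Upper Bound for Variance-Constrained Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Hou, Tan and Zhong on the algorithm VA-LUCB: with probability at least $1-\delta$, it finds the best arm subject to a variance constraint within $O(\HVA\ln(\HVA/\delta))$ time steps, where $\HVA$ is their hardness parameter. The original proof classifies the sampled arms through a nested case analysis. We replace this by a single argument by contradiction, based on the fact that the algorithm always samples a surviving arm with the largest upper confidence bound. The algorithm and the hardness parameter are unchanged, and the constant in the number of time steps drops from $152$ to $27$.
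\end{abstract}

\begin{IEEEkeywords}
Multi-Armed Bandits, Best Arm Identification, Variance Constraints, LUCB.
\end{IEEEkeywords}

\section{Introduction}
In fixed-confidence \emph{best arm identification} (BAI), an agent samples from several unknown reward distributions, called arms, until it can name the one with the highest mean with a prescribed probability of error. When the arms are treatments or investments, a high mean is of little use if the outcome is too erratic. It is then natural to admit only those arms whose variance does not exceed a threshold.

Hou, Tan and Zhong~\cite{HTZ} formulated this problem and proposed the algorithm VA-LUCB for it. Their main result~\cite[Theorem~1]{HTZ} states that, with high probability, VA-LUCB is correct and stops after $O(\HVA\ln(\HVA/\delta))$ time steps. We give a simpler proof of this result. The only outside tool is McDiarmid's inequality.

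\subsection{Literature Review}
VA-LUCB descends from the LUCB algorithm of Kalyanakrishnan \emph{et al.}~\cite{LUCB}. The usual analysis of LUCB fixes a \emph{separator} between the two largest means and shows that, until the algorithm stops, the confidence interval of some sampled arm contains it. One may then count the time steps on the single event that all intervals are correct, as in Kaufmann and Kalyanakrishnan~\cite{KK}, Jamieson and Nowak~\cite{JN} and Huang \emph{et al.}~\cite{Huang}. Gabillon \emph{et al.}~\cite{UGapE} analyzed the related algorithm UGapE by comparing interval widths directly with gaps.

For constrained problems, Katz-Samuels and Scott~\cite{KS} gave LUCB-type algorithms that require the mean vector of an arm to lie in a given set. Dharod \emph{et al.}~\cite{Dharod} carried the separator-based analysis of~\cite{HTZ} over to grouped bandits. Cai and Kandasamy~\cite{CK} allowed reward and feasibility to be tested separately, and used a multi-level decomposition of the stopping time. These works concern other algorithms, and we know of no earlier simplification of the analysis of VA-LUCB.

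The proof in~\cite{HTZ} has eight lemmas. Its core, \cite[Lemma~3]{HTZ}, goes through the possible positions of both sampled arms relative to the separator and to the variance threshold, with help from \cite[Lemma~7]{HTZ}. This is followed by a second set of deviation bounds, an integral estimate, and a count over the window $[t/2,t)$ outside five bad events \cite[Lemmas~4, 5 and~8]{HTZ}. For different confidence radii, \cite[App.~F]{HTZ} counts on a single good event instead. That argument is the closest to ours, but it still rests on the case analysis.

\subsection{Contributions}
Our contribution is the proof of Lemma~\ref{lem:key}, which removes the case analysis. We give each arm one gap and show that, as long as VA-LUCB continues, some sampled arm has a confidence interval at least as wide as its gap. No separator is needed, and instances with no feasible arm need no separate treatment. The starting point is the familiar optimism step from the analysis of UCB~\cite{Auer}.

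The remaining ingredients are not new. The concentration bound is that of \cite[Lemmas~1 and~6]{HTZ}, and the final count is the standard one described above. We prove both in full. The lower bound in~\cite{HTZ} is a separate result, which we neither use nor reprove.

\section{Problem Setup}
There are $N\ge2$ arms, indexed by $[N]=\{1,\dots,N\}$. Arm $i$ yields i.i.d.\ rewards in $[0,1]$ with mean $\mu_i$ and variance $\sigma_i^2$, independently of the other arms. Given a threshold $\sbar>0$, the \emph{feasible set} is $\F:=\{i:\sigma_i^2\le\sbar\}$, and $\F^c:=[N]\setminus\F$.

If $\F\ne\emptyset$, we assume as in~\cite{HTZ} that a unique arm $i^\star$ maximizes $\mu_i$ over $\F$ and that $\sigma_{i^\star}^2<\sbar$. We write $\mu^\star:=\mu_{i^\star}$. If $\F=\emptyset$, we set $\mu^\star:=-\infty$ and regard the condition $i\ne i^\star$ as true for every arm.

The \emph{suboptimal set} is $\cS:=\{i:\mu_i<\mu^\star\}$. The mean gaps are $\Delta_i:=\mu^\star-\mu_i$ for $i\in\cS$ and $\Delta_{i^\star}:=\min_{i\in\cS}\Delta_i$, with $\min\emptyset=+\infty$. The variance gaps are $\Delta_i^\vv:=|\sigma_i^2-\sbar|$.

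An algorithm \emph{succeeds} if it stops and returns $i^\star$ when $\F\ne\emptyset$, or stops and reports infeasibility when $\F=\emptyset$.

\section{The VA-LUCB Algorithm}\label{sec:alg}
We recall the algorithm of~\cite{HTZ} as Algorithm~\ref{alg}, and read off three properties, (R1)--(R3), from its definition.

\begin{algorithm}[t]
\caption{VA-LUCB~\cite{HTZ}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\sbar>0$ and $\delta\in(0,1)$.
\STATE Pull every arm twice and let $\Fb_N:=[N]$.
\FOR{$t=N+1,N+2,\dots$}
\STATE Compute the intervals \eqref{eq:ci} for the arms in $\Fb_{t-1}$, and form $\Fb_t$, $\F_t$ and $\mathcal{P}_t$.
\IF{$\Fb_t\cap\mathcal{P}_t=\emptyset$}
\STATE Stop. Return $i_t$ if $\F_t\ne\emptyset$, and report infeasibility otherwise.
\ELSIF{$|\Fb_t|>1$ and $U^\mu_{c_t}\ge L^\mu_{i_t}$}
\STATE Pull $i_t$ and $c_t$.
\ELSE
\STATE Pull $i_t$.
\ENDIF
\ENDFOR
\end{algorithmic}
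\end{algorithm}

Let $T_i(t)$ be the number of pulls of arm $i$ before time step $t$. Let $\hat\mu_i$ and $\hat\sigma_i^2$ be the sample mean and the unbiased sample variance of these rewards; we omit the argument $t$ when it is clear. Put
\[
\ell(t):=\ln\frac{2Nt^4}{\delta},\qquad
\alpha(t,T):=\sqrt{\frac{\ell(t)}{2T}}.
\]
With $\alpha_i:=\alpha(t,T_i(t))$, the \emph{mean interval} and \emph{variance interval} of arm $i$ are
\begin{equation}\label{eq:ci}
\begin{aligned}
{}[L_i^\mu,U_i^\mu]&:=[\hat\mu_i-\alpha_i,\ \hat\mu_i+\alpha_i],\\
{}[L_i^\vv,U_i^\vv]&:=[\hat\sigma_i^2-\alpha_i,\ \hat\sigma_i^2+\alpha_i].
\end{aligned}
\end{equation}
Both have width $w_i:=2\alpha_i=\sqrt{2\ell(t)/T_i(t)}$.

\subsection{Partition of the Arms}
The \emph{possibly feasible} and \emph{empirically feasible} sets are
\begin{equation}\label{eq:sets}
\begin{aligned}
\Fb_t&:=\{i\in\Fb_{t-1}:L_i^\vv\le\sbar\},\\
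\F_t&:=\{i\in\Fb_t:U_i^\vv\le\sbar\}.
\end{aligned}
\end{equation}
Arms outside $\Fb_t$ are discarded. Whenever the set in question is nonempty, let
\begin{gather*}
i_t:=\argmax_{i\in\Fb_t}\hat\mu_i,\qquad
i_t^\star:=\argmax_{i\in\F_t}\hat\mu_i,\\
c_t:=\argmax_{i\in\Fb_t\setminus\{i_t\}}U_i^\mu,
\end{gather*}
with ties going to the smallest index. The \emph{potential set} is $\mathcal{P}_t:=\{i\ne i_t^\star:U_i^\mu\ge L^\mu_{i_t^\star}\}$ if $\F_t\neq\emptyset$, and $\mathcal{P}_t:=[N]$ otherwise.

\subsection{Stopping Rule}
Say that $i\in\Fb_t$ \emph{dominates} if $U_j^\mu<L_i^\mu$ for all $j\in\Fb_t\setminus\{i\}$. The stopping condition reads ``$\Fb_t=\emptyset$'' when $\F_t=\emptyset$, and ``$i_t^\star$ dominates'' when $\F_t\ne\emptyset$. A dominating arm has the strictly largest sample mean in $\Fb_t$, so it equals $i_t$, and it equals $i_t^\star$ if it lies in $\F_t$. This gives the first property.

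\smallskip\noindent\textbf{(R1)} \emph{The algorithm stops exactly when $\Fb_t=\emptyset$, in which case it reports infeasibility, or when an arm of $\F_t$ dominates, in which case it returns that arm.}

\subsection{Sampling Strategy}
Suppose that the algorithm does not stop at time step $t$.

\smallskip\noindent\textbf{(R2)} \emph{It pulls either one arm, which dominates, or two arms, whose mean intervals intersect.}

\smallskip\noindent\textbf{(R3)} \emph{Some pulled arm maximizes $U_i^\mu$ over $\Fb_t$.}

\smallskip
Indeed, $i_t$ is pulled alone exactly when it dominates, and then it maximizes $U_i^\mu$. If both $i_t$ and $c_t$ are pulled, then $U^\mu_{c_t}\ge L^\mu_{i_t}$ and $U^\mu_{i_t}\ge\hat\mu_{i_t}\ge\hat\mu_{c_t}\ge L^\mu_{c_t}$, and one of the two arms maximizes $U_i^\mu$ by the definition of $c_t$.

\section{Bounds on the Time Complexity}
The hardness parameter of~\cite{HTZ} is
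\begin{align*}
\HVA&:=\frac{1}{\min\{\Delta_{i^\star}/2,\Delta_{i^\star}^\vv\}^2}
+\sum_{i\in\F\cap\cS}\frac{1}{(\Delta_i/2)^2}\\
&\quad+\sum_{i\in\F^c\setminus\cS}\frac{1}{(\Delta_i^\vv)^2}
+\sum_{i\in\F^c\cap\cS}\frac{1}{\max\{\Delta_i/2,\Delta_i^\vv\}^2},
\end{align*}
where the first term is absent if $\F=\emptyset$. Let $\tau\le\infty$ be the time step at which the algorithm stops. The total number of pulls, including the warm-up, is at most $2(\tau-1)$.

\begin{thm}[Upper bound]\label{thm:main}
For every instance and every $\delta\in(0,1)$, with probability at least $1-\delta$, VA-LUCB succeeds and
\[
\tau\le 27\,\HVA\ln\frac{\HVA}{\delta}.
\]
\end{thm}

This is \cite[Theorem~1]{HTZ}, with the constants $27$ for time steps and $54$ for pulls in place of $152$ and $304$. The proof is in App.~\ref{app:main}.

\begin{remark}
The assumption $N\ge2$ is also used in the proof in~\cite{HTZ}. Our proof covers $N=1$ as well if $\sbar\le1/4$, since then $\HVA\ge16$. For larger $\sbar$, a single arm is feasible a priori, and $\HVA\ln(\HVA/\delta)$ can be negative.
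\end{remark}

The same proof controls the expected number of pulls if discarded arms are allowed to return. The \emph{refreshed} version of VA-LUCB recomputes the intervals of all arms at each time step, so that $[N]$ replaces $\Fb_{t-1}$ in Line~4 and in \eqref{eq:sets}.

\begin{cor}[Expected sample complexity]\label{cor:exp}
The refreshed version satisfies Theorem~\ref{thm:main}, and its expected number of pulls is at most $54\,\HVA\ln(\HVA/\delta)+4\delta$.
\end{cor}

This recovers the upper bound on the optimal expected sample complexity in \cite[Corollary~1]{HTZ}. App.~\ref{app:exp} contains the proof, together with an example in which the expectation is infinite without refreshing.

\section{Outline of the Proof of Theorem~\ref{thm:main}}
Give each arm the single gap
\begin{equation}\label{eq:gap}
g_i:=\begin{cases}
\min\{\Delta_{i^\star}/2,\ \sbar-\sigma_{i^\star}^2\},& i=i^\star,\\
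\max\{(\mu^\star-\mu_i)/2,\ \sigma_i^2-\sbar\},& i\ne i^\star.
\end{cases}
\end{equation}
In the maximum, the first entry is positive exactly when $i\in\cS$, and the second exactly when $i\in\F^c$. At least one of these holds, because $i^\star$ is unique. Hence all the $g_i$ are positive and, term by term,
\begin{equation}\label{eq:H}
\HVA=\sum_{i\in[N]}g_i^{-2}.
\end{equation}

Call a time step $t>N$ \emph{valid} if $\F\subseteq\Fb_t$ and every $i\in\Fb_t$ satisfies $\mu_i\in[L_i^\mu,U_i^\mu]$ and $\sigma_i^2\in[L_i^\vv,U_i^\vv]$.

\begin{lem}\label{lem:valid}
With probability at least $1-\delta$, every time step $t>N$ that the algorithm reaches is valid.
\end{lem}

The rest of the argument is deterministic.

\begin{lem}\label{lem:key}
At a valid time step, VA-LUCB either stops with the correct answer or pulls an arm $i$ with $w_i\ge g_i$.
\end{lem}

The inequality $w_i\ge g_i$ says that $T_i(t)\le2\ell(t)/g_i^2$. Arm $i$ can therefore account for at most $2\ell(t)/g_i^2$ of the first $t$ time steps, and summing over the arms gives the theorem.

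\section{Conclusion}
The guarantee for VA-LUCB follows from a union bound, properties (R1)--(R3) and a count. The proof of Lemma~\ref{lem:key} uses neither the formula for the confidence radius nor the fact that the constrained quantity is a variance. It applies to any other risk measure for which confidence intervals are available, with $w_i$ taken to be the larger of the two widths.

\appendices

\section{Proof of Upper Bound}\label{app:main}
We use McDiarmid's inequality~\cite{McD} in the following form. Let $Z_1,\dots,Z_T$ be independent and $[0,1]$-valued. Suppose that changing one argument of $f:[0,1]^T\to\mathbb{R}$ changes its value by at most $1/T$. Then, for all $\varepsilon>0$,
\begin{equation}\label{eq:mcd}
\mathbb{P}\big[|f(Z)-\mathbb{E}f(Z)|>\varepsilon\big]\le2e^{-2T\varepsilon^2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Inequality \eqref{eq:mcd} applies to the sample mean. It also applies to the unbiased sample variance
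\[
\frac{1}{T(T-1)}\sum_{k<m}(Z_k-Z_m)^2,
\]
because each $Z_k$ occurs in $T-1$ summands, all lying in $[0,1]$.

Draw the reward sequence of each arm in advance. Let $E(t)$ be the event that, for all $i\in[N]$ and $2\le T\le t$, the sample mean and sample variance of the first $T$ rewards of arm $i$ are within $\alpha(t,T)$ of $\mu_i$ and $\sigma_i^2$, respectively. By \eqref{eq:mcd}, each of these at most $2Nt$ conditions fails with probability at most $2e^{-\ell(t)}=\delta/(Nt^4)$. Hence
\begin{equation}\label{eq:union}
\sum_{t\ge2}\mathbb{P}[E(t)^c]\le\sum_{t\ge2}\frac{2\delta}{t^3}\le\delta.
\end{equation}
Suppose that every $E(t)$ occurs. Since $2\le T_i(t)\le t$, every interval that the algorithm computes contains the true value. In particular, a feasible arm always has $L_i^\vv\le\sigma_i^2\le\sbar$, so it is never discarded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
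Suppose that the algorithm stops, and apply (R1). If $\Fb_t=\emptyset$, then $\F=\emptyset$. If $i\in\F_t$ dominates, then $\sigma_i^2\le U_i^\vv\le\sbar$, and every other $j\in\F$ has $\mu_j\le U_j^\mu<L_i^\mu\le\mu_i$, so $i=i^\star$. The answer is thus correct.

Now suppose, for a contradiction, that the algorithm does not stop and that $w_i<g_i$ for every pulled arm $i$.

Any pulled arm $j\ne i^\star$ lies in $\Fb_t$, so
\[
\sigma_j^2-\sbar\le U_j^\vv-L_j^\vv=w_j<g_j.
\]
By \eqref{eq:gap}, this forces $g_j=(\mu^\star-\mu_j)/2$. As $g_j>0$, the arm $i^\star$ exists, $j\in\cS$, and
\begin{equation}\label{eq:low}
U_j^\mu\le\mu_j+w_j<\mu_j+g_j=\mu^\star-g_j\le\mu^\star-g_{i^\star},
\end{equation}
where the last step uses $g_{i^\star}\le\Delta_{i^\star}/2\le\Delta_j/2=g_j$.

Since $i^\star\in\Fb_t$ and $U^\mu_{i^\star}\ge\mu^\star$, no such $j$ maximizes $U_i^\mu$ over $\Fb_t$. The pulled arm given by (R3) is therefore $i^\star$. It follows that $w_{i^\star}<g_{i^\star}$, and so
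\begin{equation}\label{eq:high}
L^\mu_{i^\star}>\mu^\star-g_{i^\star}
\quad\text{and}\quad
U^\vv_{i^\star}<\sigma_{i^\star}^2+g_{i^\star}\le\sbar.
\end{equation}
By \eqref{eq:low} and \eqref{eq:high}, the mean interval of $i^\star$ meets that of no other pulled arm. By (R2), $i^\star$ is then pulled alone and dominates. By \eqref{eq:high}, it also lies in $\F_t$. So the algorithm stops by (R1), a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $H:=\HVA$. We first note that $g_i\le1/2$ for all $i$. For $i\ne i^\star$, this holds because means lie in $[0,1]$ and variances in $[0,1/4]$. For $i^\star$, take any other arm $j$. Either $j\in\cS$ and $g_{i^\star}\le\Delta_j/2\le1/2$, or $j\in\F^c$ and $g_{i^\star}\le\sbar<\sigma_j^2\le1/4$. Thus $H\ge4N\ge8$ by \eqref{eq:H}.

Work on the event of Lemma~\ref{lem:valid}, and let $N<t<\tau$. By Lemma~\ref{lem:key}, each time step $s\in\{N+1,\dots,t\}$ pulls an arm $i$ with
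\[
2\le T_i(s)\le 2\ell(s)/g_i^2\le2\ell(t)/g_i^2.
\]
Each pull increases $T_i$, so a given arm $i$ plays this role at most $2\ell(t)/g_i^2-1$ times; this number is positive because $g_i\le1/2$. Summing over the arms gives $t-N\le2H\ell(t)-N$, that is,
\begin{equation}\label{eq:count}
t\le2H\ell(t).
\end{equation}

Let $x:=H/\delta\ge8$ and $t^\star:=\lfloor27H\ln x\rfloor>N$. Since $27\ln x\le x^2$ for $x\ge8$, we have $t^\star\le x^3$. Also $2N/\delta\le x$, so $\ell(t^\star)\le13\ln x$ and
\begin{equation}\label{eq:tstar}
2H\ell(t^\star)\le26H\ln x<t^\star.
\end{equation}
Thus \eqref{eq:count} fails at $t=t^\star$, which means that $\tau\le t^\star$. The answer is correct by Lemma~\ref{lem:key}.
\end{proof}

\section{The Expected Sample Complexity}\label{app:exp}
This appendix is not needed for Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
App.~\ref{app:main} applies unchanged to the refreshed version. Moreover, $E(t)$ alone now makes time step $t$ valid. Let $B$ be the number of $t\ge2$ for which $E(t)$ fails, so that $\mathbb{E}B\le\delta$ by \eqref{eq:union}.

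Repeat the count leading to \eqref{eq:count}, setting aside the at most $B$ invalid time steps. For $t^\star\le t<\tau$, this gives
\begin{align*}
t\le2H\ell(t)+B
&\le2H\ell(t^\star)+\frac{8H}{t^\star}(t-t^\star)+B\\
&\le t^\star+\frac{t-t^\star}{2}+B,
\end{align*}
by the concavity of $\ell$, \eqref{eq:tstar} and $t^\star\ge16H$. Hence $\tau-1\le t^\star+2B$, and the expected number of pulls is at most $2t^\star+4\delta$.
\end{proof}

\begin{remark}
Elimination algorithms can run forever with positive probability~\cite{Brake}, and so can Algorithm~\ref{alg}. Let $\sbar=0.1$, let arm $1$ be Bernoulli with mean $0.9$, and let arms $2$ and $3$ always return $1/2$. Then $i^\star=1$.

While the rewards of arm $1$ alternate $1,0,1,0,\dots$ and it has not been discarded, all three mean intervals contain $1/2$. The algorithm therefore continues, and it pulls $i_t=1$ at every time step. Along this sequence $\hat\sigma_1^2\to1/4$ and $w_1\to0$, so a finite initial segment, which has positive probability, gets arm $1$ discarded. Arms $2$ and $3$ are never discarded and neither ever dominates, so $\tau=\infty$.

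The tail bound of \cite[Lemma~5]{HTZ}, and the expectation bound derived from it, therefore cannot hold when discarding is permanent. Theorem~\ref{thm:main} holds for both versions.
\end{remark}

\begin{thebibliography}{99}

\bibitem{HTZ}
Y.~Hou, V.~Y.~F. Tan, and Z.~Zhong, ``Almost optimal variance-constrained best arm identification,'' \emph{IEEE Transactions on Information Theory}, vol.~69, no.~4, 2023. arXiv:2201.10142.

\bibitem{LUCB}
S.~Kalyanakrishnan, A.~Tewari, P.~Auer, and P.~Stone, ``PAC subset selection in stochastic multi-armed bandits,'' in \emph{Proc. 29th International Conference on Machine Learning}, 2012, pp. 655--662.

\bibitem{KK}
E.~Kaufmann and S.~Kalyanakrishnan, ``Information complexity in bandit subset selection,'' in \emph{Proc. 26th Conference on Learning Theory}, 2013, pp. 228--251.

\bibitem{JN}
K.~Jamieson and R.~Nowak, ``Best-arm identification algorithms for multi-armed bandits in the fixed confidence setting,'' in \emph{Proc. 48th Conference on Information Sciences and Systems}, 2014, pp. 1--6.

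\bibitem{Huang}
R.~Huang, M.~M. Ajallooeian, C.~Szepesv\'ari, and M.~M\"uller, ``Structured best arm identification with fixed confidence,'' in \emph{Proc. 28th International Conference on Algorithmic Learning Theory}, 2017, pp. 593--616.

\bibitem{UGapE}
V.~Gabillon, M.~Ghavamzadeh, and A.~Lazaric, ``Best arm identification: A unified approach to fixed budget and fixed confidence,'' in \emph{Advances in Neural Information Processing Systems}, vol.~25, 2012.

\bibitem{KS}
J.~Katz-Samuels and C.~Scott, ``Top feasible arm identification,'' in \emph{Proc. 22nd International Conference on Artificial Intelligence and Statistics}, 2019, pp. 1593--1601.

\bibitem{Dharod}
S.~Dharod, M.~P. Sravani, S.~Heda, and S.~Moharir, ``Constrained best arm identification in grouped bandits,'' arXiv:2412.08031, 2024.

\bibitem{CK}
T.~Cai and K.~Kandasamy, ``Constrained best arm identification with tests for feasibility,'' arXiv:2511.09808, 2025.

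\bibitem{Auer}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Machine Learning}, vol.~47, pp. 235--256, 2002.

\bibitem{McD}
C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, London Mathematical Society Lecture Note Series, vol.~141, 1989, pp. 148--188.

\bibitem{Brake}
K.~Balagopalan, T.~N. Nguyen, Y.~Zhao, and K.-S. Jun, ``Fixing the loose brake: Exponential-tailed stopping time in best arm identification,'' arXiv:2411.01808, 2024.

\end{thebibliography}

\end{document}
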